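# Lower Bounds on the Complexity of Exact Overtraining Probabilities for Symmetric Sets of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which groups of symmetries can yield efficient exact formulas for the overtraining probability. We consider invariant sets of algorithms that lie in one layer of the Boolean cube and are given by orbit representatives. Under a circuit form of the exponential time hypothesis, a group admits circuits of quasipolynomial size for this problem if and only if it has quasipolynomially many orbits of subsamples. Under the strong form of the hypothesis, exhaustive search has the optimal exponent for all primitive groups other than the alternating and symmetric ones. With no hypothesis, the problem is #P-complete for one explicitly listed orbit of a triply transitive group, whereas fourfold transitivity on at least 25 objects gives a closed formula. All lower bounds concern exact values in the worst case.

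**Keywords**—overtraining probability, empirical risk minimization, randomized learning method, group of symmetries, group orbit, primitive group, computational complexity.

## 1. INTRODUCTION

A learning method sees only part of the data, and the algorithm that is best on this part may be much worse on the rest. The combinatorial theory measures this danger by the *overtraining probability*, computed over all decompositions of $L$ objects into a learning sample and a control sample [1, 2].

Finding this probability is a counting problem. In the table below, unity marks an error. The objects are the vertices of a 4-cycle, and each algorithm is correct exactly on the ends of one edge.

$$\begin{array}{c|cccc|} & a_1&a_2&a_3&a_4\\ x_1&0&1&1&0\\ x_2&0&0&1&1\\ x_3&1&0&0&1\\ x_4&1&1&0&0\end{array}$$

Take a learning sample of two objects. The best algorithm on it errs on the whole control sample unless the two objects form an independent set. With an arbitrary graph in place of the cycle, the count becomes hard.

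Frei [1] proposed to simplify such counts using the symmetry of the set of algorithms. He reduced the sum over algorithms to a sum over their orbits and obtained formulas for the complete layer, the Boolean cube, and bundles of chains. Exact formulas or polynomial algorithms are also known for other model families [2, 3] and for one-dimensional threshold rules [4]. Later work of Frei and Tolstikhin uses orbits of decompositions as well (see [5]). These results bound the cost from above. We know of no published lower bound that takes the group into account.

In this work, we find limits of the group-theoretical approach. Let $N(G)$ be the number of orbits of a permutation group $G$ on the subsets of the sample.

1. For **every** group $G$, computing the overtraining probability of $G$-invariant sets is as hard for circuits as the independent set problem on $\Omega((\log N(G)/\log L)^{1/4})$ vertices (Theorem 2). Under hypothesis (E) below, this identifies all groups with formulas of quasipolynomial size.
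2. For primitive groups that do not contain the alternating group, the number of vertices is $(1-o(1))L$, and hypergraphs are allowed (Theorem 3). Under hypothesis (S), such symmetry cannot improve the base 2 of exhaustive search.
3. The problem is #P-complete for a single explicitly listed orbit of $\mathrm{PGL}_2(q)$ and samples of equal length (Theorem 4). For these sets, the main formula (17) of [1] has only one term.

The closest earlier results concern Boolean functions. Clote and Kranakis [6] and Babai, Beals, and Takácsi-Nagy [7] related the complexity of the class of *all* $G$-invariant functions to $N(G)$. Babai and Pyber [8] showed that small $N(G)$ forces large alternating composition factors. We follow this line, but one explicit problem requires more than many orbits: we must find a large subcube whose coordinates the group cannot confuse. The random choice in Lemma 5 follows Cameron, Neumann, and Saxl [9]. The use of Sidon sets to hide a hard instance in a cyclic structure follows Codenotti, Gerace, and Vigna [10].

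### 1.1. Definitions

We use the model of [1]. The general sample $\mathbb X$ has $L\ge2$ objects. An algorithm $a\in\{0,1\}^L$ is a vector of errors, and $n(a,U)$ is its number of errors on $U\subseteq\mathbb X$. The learning sample $X$ is a uniformly random subset of size $l$, where $1\le l<L$. The control sample $\bar X=\mathbb X\setminus X$ has size $k=L-l$. Put

$$\delta(a,X)=\frac{n(a,\bar X)}{k}-\frac{n(a,X)}{l},\qquad A(X)=\operatorname*{Argmin}_{a\in A}n(a,X).$$

The overtraining probability of randomized empirical risk minimization is

$$Q(\varepsilon,A)=\mathbf E\,\frac1{|A(X)|}\sum_{a\in A(X)}[\delta(a,X)\ge\varepsilon],\qquad \varepsilon\in(0,1].$$

Permutations of objects act on algorithms, and $\mathrm{Sym}(A)$ is the group of those that preserve $A$. A set is *$G$-invariant* if $G\le\mathrm{Sym}(A)$. A *layer* consists of all algorithms with a given number of errors on $\mathbb X$. We write $a_B$ for the algorithm that is correct exactly on $B\subseteq\mathbb X$. Logarithms are binary.

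**Lemma 1.** *Let $A=\{a_B:B\in\mathcal B\}$, where all sets of $\mathcal B$ have the same size $b$, $0<b<L$.*

(a) *If $b\le l$ and $\varepsilon=b/l$, then $Q(\varepsilon,A)=\mathbf P[\exists B\in\mathcal B:\ B\subseteq X]$.*

(b) *If $b\ge l$ and $\varepsilon=1-(b-l)/k$, then $Q(\varepsilon,A)=\mathbf P[\exists B\in\mathcal B:\ X\subseteq B]$.*

**Proof.** The deviation $\delta(a_B,X)=|B\cap X|/l-(b-|B\cap X|)/k$ strictly increases with $|B\cap X|$, and the learning method maximizes $|B\cap X|$. In both cases, $\varepsilon$ is the deviation at $|B\cap X|=\min(b,l)$. ∎

Within one layer, all algorithms of $A(X)$ have the same deviation. Our theorems therefore hold for the optimistic and pessimistic methods too.

### 1.2. Complexity of a Formula

Across several layers, randomization can make the answer itself too long to write down.

**Example.** Let $n\ge5$, $L=6n$, $l=k=3n$, and $\varepsilon=2/3$. The objects are $x_1,\dots,x_n$, a further $n$ pairs, and $3n$ neutral objects. The set $A$ consists of:

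- the errorless algorithm;
- the algorithm $a^*$ that errs exactly on all the paired objects;
- for each $i$, the $2^{i-1}$ algorithms that err exactly on $x_i$ and on one object from each of the first $i-1$ pairs.

These are $n+2$ orbits of the group of swaps within pairs. Only $a^*$ can be overtrained, and it belongs to $A(X)$ exactly when all pairs lie in $\bar X$. Summing over $I=\{i:x_i\in\bar X\}$ gives

$$\binom LlQ(\varepsilon,A)=\sum_{I\subseteq\{1,\dots,n\}}\binom{3n}{n-|I|}\Big(2+\sum_{i\in I}2^{i-1}\Big)^{-1}.$$

Each prime in $(2^{n-1},2^n]$ divides exactly one denominator on the right and none of the binomial coefficients there. It therefore divides the reduced denominator of $Q$. By the prime number theorem, this denominator has $\Omega(2^{L/6})$ digits.

We exclude this source of difficulty by staying in one layer, where $\binom LlQ$ is an integer of at most $L$ bits. A formula may be designed specially for its group, so we model it by a circuit.

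**Definition 1.** For $G\le S_L$, let $T(G,r)$ be the least size of a Boolean circuit with the following specification. Its input is $l$, a multiple $\varepsilon\in(0,1]$ of $1/(lk)$, and algorithms $a_1,\dots,a_r$ from one layer, possibly with repetitions. Its output is

$$\binom Ll\,Q(\varepsilon,\ Ga_1\cup\dots\cup Ga_r).$$

The following routine bound serves only as a benchmark.

**Proposition 1.** $T(G,r)\le N(G)(rL)^{O(1)}\le 2^L(rL)^{O(1)}$.

**Proof.** For each orbit of subsets, store its length and a representative $R$. For each $x\notin R$, store an element of $G$ taking $R\cup\{x\}$ to its representative. The orbit of any set is then found by inserting its objects one at a time.

Overtraining occurs exactly when $X$ contains an $s$-subset of some $B$ with $a_B\in A$, where $s$ is determined by $l$, $\varepsilon$, and the layer. Mark the input orbits and propagate the marks by inclusion, first down to size $s$ and then up to size $l$. Add the lengths of the marked orbits of size $l$. Each orbit has at most $L$ neighbors, which gives the bound. ∎

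### 1.3. Hypotheses

Let $J_t(n)$ be the least size of a circuit that, given a $t$-uniform hypergraph on $n$ vertices and a number $j$, decides whether some $j$ vertices contain no edge. Two corollaries use the following hypotheses.

**(E)** There is $\gamma>0$ such that $J_2(n)\ge2^{\gamma n}$ for all large $n$.

**(S)** For every $\eta>0$, there is $t$ such that $J_t(n)\ge2^{(1-\eta)n}$ for all large $n$.

These are circuit forms, at all large input lengths, of the exponential time hypothesis and its strong version. For the reductions linking satisfiability with independent sets and with their complements, the hitting sets, see [11, 12]. The theorems use neither hypothesis.

## 2. FRAMES OF A GROUP OF SYMMETRIES

We first describe a configuration of objects that lets an invariant set of algorithms encode an arbitrary hypergraph. We then show that a group lacking such a configuration has few orbits of subsamples.

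### 2.1. Frames and Independent Sets

**Definition 2.** Let $Z,U_1,\dots,U_n$ be pairwise disjoint subsets of $\mathbb X$, and let $u_i\in U_i$. For $I\subseteq\{1,\dots,n\}$, put $Z_I=Z\cup\{u_i:i\in I\}$. These data form a *frame of dimension $n$* for $G$ if, for all $I$ and all $g\in G$,

$$gZ_I\supseteq Z\quad\Longrightarrow\quad |gZ_I\cap U_i|=[i\in I]\ \text{ for all } i.\tag{1}$$

By cardinality, $gZ_I\setminus Z$ then has no objects outside the sets $U_i$. Discarding some $U_i$ gives frames of every smaller dimension.

**Lemma 2.** *If $G$ has a frame of dimension $n$, then $J_t(n)\le2T(G,L^t)+L^{O(t)}$ for every $t\ge2$.*

**Proof.** Let a hypergraph $\Gamma$ on $\{1,\dots,n\}$ and a number $j$ be given. We may assume that $\Gamma$ has an edge and that $t\le j<n$, since the other cases are immediate.

Call a $t$-subset $Y\subseteq\mathbb X\setminus Z$ *admissible* if its objects lie in $t$ different sets $U_i$ whose indices do not form an edge. Let $A_0$ be the union of the orbits $Ga_{Z\cup Y}$ over all $t$-subsets $Y\subseteq\mathbb X\setminus Z$. Let $A_\Gamma$ be the union over the inadmissible ones. Put $l=|Z|+j<L$ and $\varepsilon=(|Z|+t)/l$.

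By Lemma 1(a), the inequality $Q(\varepsilon,A_\Gamma)<Q(\varepsilon,A_0)$ holds exactly when some $l$-set $X$ contains an image of $Z$ but no image of $Z\cup Y$ with $Y$ inadmissible.

Suppose that such an $X$ exists. After applying an element of $G$, we have $X\supseteq Z$. All $t$-subsets of $X\setminus Z$ are admissible. Hence its $j$ objects lie in different sets $U_i$, and their indices form an independent set.

Conversely, let $I$ be independent with $|I|=j$, and take $X=Z_I$. If $gX\supseteq Z\cup Y$, then $Y$ is admissible by (1). Thus $X$ has the required property.

Two evaluations and a comparison therefore solve the problem. The two lists of at most $L^t$ representatives are produced from $\Gamma$ by a circuit of size $L^{O(t)}$. ∎

### 2.2. Constructions of Frames

In the next two proofs, we assume that $gZ_I\supseteq Z$ and write $w_i=|gZ_I\cap U_i|$.

**Lemma 3.** *The group $G$ has a frame of dimension $n$ if it has at least $n$ orbits of objects. It also has one if it permutes a family of pairwise disjoint sets, at least $n$ of which have size at least $2n$.*

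**Proof.** In the first case, take $Z=\varnothing$ and let the $U_i$ be different orbits.

In the second case, let $E_1,\dots,E_n$ be members of size at least $2n$. Form $Z$ from $2i-1$ objects of each $E_i$, and put $U_i=E_i\setminus Z$. The set $gZ_I$ meets exactly $n$ members of the family. Since it contains $Z$, they are $E_1,\dots,E_n$.

The lists $(2i-1+w_i)_i$ and $(2i-1+[i\in I])_i$ therefore agree up to order. In either list, only the first entry can be at most 2, so $w_1=[1\in I]$. Delete the first entries and repeat the argument to obtain (1). ∎

**Lemma 4.** *Let $G$ permute a family of pairwise disjoint sets, called fibers. Let $H$ be a normal subgroup of $G$ whose orbits on the fibers have length at least $n(n+1)$. Call the $H$-orbit of a pair $(F,S)$, where $F$ is a fiber and $S\subseteq F$, a type. If, for some $s\ge1$, there are $n$ types with $|S|=s$ and $S\ne F$, then $G$ has a frame of dimension $n$.*

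**Proof.** Let the types be $\theta_1,\dots,\theta_n$. For each $i$, choose $2i$ pairs $(F,S)$ of type $\theta_i$, with all $n(n+1)$ chosen fibers different. Let $Z$ be the union of the chosen sets $S$. Let $U_i$ be the union of the sets $F\setminus S$ over the pairs chosen for $\theta_i$.

The set $gZ_I$ meets exactly $n(n+1)$ fibers, each in $s$ or $s+1$ objects. Since it contains $Z$, these are the chosen fibers. Its intersections of size $s$ thus have types $\theta_i$ with multiplicities $2i-w_i$. For $Z_I$, the multiplicities are the positive numbers $2i-[i\in I]$.

Since $H$ is normal, $g$ permutes the types. Hence the two lists of multiplicities agree up to order. In either list, only the last entry can be at least $2n-1$, so $w_n=[n\in I]$. Delete the last entries and repeat. ∎

A transitive group is *primitive* if it preserves no nontrivial partition. A *base* is a set of points fixed pointwise only by the identity. Halasi, Liebeck, and Maróti [13, Corollary 1.3] proved that a primitive group of degree $d$ not containing $\mathrm{Alt}(d)$ has a base of size at most $\max\{\sqrt d,25\}$. Their proof uses the classification of finite simple groups.

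**Lemma 5.** *For every $\eta\in(0,1)$, there is $d_0(\eta)$ with the following property. Let $P$ be a primitive group of degree $d\ge d_0(\eta)$ not containing $\mathrm{Alt}(d)$. Then there are disjoint sets of points $Z_0\ne\varnothing$ and $U_0$, with $|U_0|\ge(1-\eta)d$, such that $g(Z_0\cup U_0)\supseteq Z_0$ only for $g=1$.*

**Proof.** We first bound the number $M_s$ of elements moving exactly $s>0$ points. Let $\Sigma$ be a base of size at most $\sqrt d$, and choose $h\in P$ uniformly. By transitivity, each of these elements moves at most $s/\sqrt d$ points of the base $h\Sigma$ on average. By Markov's inequality, there is an $h$ for which at least $M_s/2$ of them move at most $2s/\sqrt d$ points of $h\Sigma$.

An element is determined by the base points it moves and their images, and a nonidentity element moves at least one. Hence

$$M_s\le2d^{\,4s/\sqrt d},\qquad M_s=0\ \text{ for } s<\sqrt d/2 .$$

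Assign the points independently to $Z_0$, $V$, and $U_0$ with probabilities $\eta/3$, $\eta/3$, and $1-2\eta/3$. An element $g$ moving $s$ points has at least $s/3$ disjoint pairs $(x,gx)$ with $x\ne gx$. If one of them has $x\in V$ and $gx\in Z_0$, then $g(Z_0\cup U_0)\not\supseteq Z_0$. So the probability that the inclusion holds for some $g\ne1$ is at most

$$\sum_{s\ge\sqrt d/2}2d^{\,4s/\sqrt d}\,e^{-\eta^2s/27},$$

which tends to zero as $d\to\infty$. The conditions on the sizes of $Z_0$ and $U_0$ also hold with probability tending to one. ∎

### 2.3. Theorem on Groups without Large Frames

**Theorem 1.** *There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $G\le S_L$ has no frame of dimension $n$, then*

$$\log N(G)\le 4n^4+8n^3+2n^2+(2n^2+2n)\log(L+1).\tag{2}$$

**Proof.** Put $D=2n^2$, and choose $n_0\ge8$ so that $D\ge d_0(1/2)$. We will divide all but $O(n^4)$ objects into small fibers that $G$ can rearrange almost freely. By Lemma 3, the following holds.

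(∗) There are fewer than $n$ orbits of objects, and every $G$-invariant family of disjoint sets has fewer than $n$ members of size at least $2n$.

*Step 1. Alternating actions.* For each orbit $O$ of objects, fix a maximal chain of $G$-invariant partitions leading from the singletons to $\{O\}$. At each step, the stabilizer of a coarser block acts primitively on the finer blocks inside it. Call their number the *degree* of the step.

Suppose that $|O|\ge2n$. Take the first partition whose blocks have size at least $2n$, and call these blocks *cells*. Call the blocks of the preceding partition *bricks*. Bricks have size less than $2n$, and by (∗) there are fewer than $n$ cells in all orbits together.

An orbit is *large* if it has cells consisting of at least $D$ bricks. Let $\mathbb X_0$ be the union of the other orbits. All steps in those orbits have degree less than $D$, and

$$|\mathbb X_0|\le n\cdot2n+n\cdot D\cdot2n=2n^2+4n^4.\tag{3}$$

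From now on, we consider only cells of large orbits.

The stabilizer of a cell $C$ induces at least the alternating group on its $d$ bricks. Otherwise, apply Lemma 5 to this action with $\eta=1/2$. Let $Z$ be the union of the bricks in $Z_0$, and let the $U_i$ be the bricks in $U_0$. If $gZ_I\supseteq Z$, then $gC=C$, and $g$ fixes every brick of $C$ by Lemma 5. This gives a frame of dimension at least $d/2\ge n$, a contradiction.

*Step 2. Fibers.* Let $G_0$ consist of the elements that fix $\mathbb X_0$ pointwise, preserve every cell, and permute the bricks of every cell evenly. It is normal in $G$.

The partition chains on $\mathbb X_0$, the action on cells, and the signs give a subnormal series of $G/G_0$ whose factors embed in $S_{D-1}$. Thus no subgroup of $G/G_0$ has a composition factor $\mathrm{Alt}(d)$ with $d\ge D$. It follows that $G_0$ acts nontrivially on the bricks of every cell. Being normal in the stabilizer of the cell, it induces exactly $\mathrm{Alt}(d)$.

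Call two cells *linked* if the actions of $G_0$ on their bricks have the same kernel. For $d\ge7$, every automorphism of $\mathrm{Alt}(d)$ is conjugation by a unique element of $S_d$. Hence there is a unique $G_0$-equivariant bijection between the bricks of two linked cells. By uniqueness, these bijections are compatible with composition and with conjugation by $G$.

A *fiber* is the union of a brick and its counterparts in all linked cells. A *band* is the set of fibers arising from one class of linked cells. The group $G$ permutes the fibers and the bands. There are fewer than $n$ bands. Each has at least $D$ fibers of equal size, so by (∗) every fiber has size less than $2n$.

The actions of $G_0$ on different bands have different kernels. We use the standard fact that epimorphisms onto nonabelian simple groups with pairwise different kernels combine into an epimorphism onto the direct product. Thus $G_0$ induces arbitrary even permutations on all bands independently.

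*Step 3. Local rearrangements.* Here we use the classical devices of taking powers and commutators. Fix a prime $p$ with $2n<p<4n$. A *rotation* is an element of $G$ that cyclically permutes $p$ fibers of one band and fixes all other objects.

Any $p$ fibers of a band admit a rotation. Indeed, take an element of $G_0$ that induces a $p$-cycle on them and preserves all other fibers. Raise it to a power divisible by $(2n)!$ and congruent to 1 modulo $p$.

The rotations generate a normal subgroup $H$ of $G$, and its orbits on the fibers are the bands. Below, we identify a set of fibers with its union.

*Claim.* Let $h\in H$, let $F$ be a fiber, and let $R$ be a set of $p-1$ fibers of the same band, different from $F$ and $hF$. Then some element of $H$ coincides with $h$ on $F$ and moves only objects of $F\cup hF\cup R$.

First suppose that $h$ fixes $R$ pointwise. Take a rotation $\rho$ of $F\cup R$ and consider

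$$(h\rho h^{-1})\rho^{-1}.\tag{4}$$

Its two factors move only objects of $hF\cup R$ and $F\cup R$, respectively. For $x\in F$, the object $\rho^{-1}x$ lies in $R$ and is fixed by $h$. Hence (4) sends $x$ to $hx$, as required.

In general, use induction on the length of $h$ as a product of rotations. The case $h=1$ is trivial. Write $h=\rho_1h_1$ with $h_1$ shorter. By induction, $h_1$ coincides on $F$ with an element of $H$ that moves objects of at most $p+1$ fibers. So $h$ coincides on $F$ with some $f\in H$ that moves objects of at most $2p+1$ fibers.

Since $D\ge4p+1$, the band contains a set $R'$ of $p-1$ fibers avoiding those fibers as well as $F$, $hF$, and $R$. Apply construction (4) to $f$ and $R'$. The result coincides with $h$ on $F$ and fixes $R$ pointwise. A second application, now with $R$, proves the claim.

*Step 4. Counting orbits.* Define types by means of $H$, as in Lemma 4. That lemma applies because $D\ge n(n+1)$. For each $s$ with $1\le s<2n$, there are therefore fewer than $n$ types of proper subsets of size $s$. Each band also has one empty type and one full type. The total number of types is thus at most $2n^2+2n$.

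Reserve $p-1$ fibers in each band. Together they contain at most $8n^3$ objects. Order the remaining fibers and order the types. In each fiber, fix one standard subset for every type occurring in it.

From a given $G$-orbit of subsets, choose a set $X$ for which the sequence of types of $(F,X\cap F)$ over the unreserved fibers is lexicographically least. This sequence is nondecreasing within each band. Otherwise, the claim, with $R$ the reserve, would move a smaller type from a later fiber to an earlier one without changing any fiber before the latter.

Next apply the claim with $hF=F$ to each unreserved fiber in turn. This makes $X\cap F$ standard without changing the other unreserved fibers. The resulting set is determined by its intersections with $\mathbb X_0$ and the reserves, together with the multiplicities of the types. Each multiplicity lies between $0$ and $L$. With (3), this proves (2). ∎

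## 3. LOWER BOUNDS FOR COMPUTING THE OVERTRAINING PROBABILITY

We consider arbitrary groups, then primitive groups, and finally sets that consist of a single orbit.

### 3.1. An Arbitrary Group

**Theorem 2.** *There is an absolute constant $c>0$ such that every group $G\le S_L$ satisfies*

$$T(G,L^2)\ge\tfrac12J_2(n)-L^{O(1)},\qquad n=\Big\lfloor c\Big(\frac{\log N(G)}{\log L}\Big)^{1/4}\Big\rfloor .$$

**Proof.** Let $n^*$ be the largest dimension of a frame for $G$. Theorem 1, applied in dimension $\max(n^*+1,n_0)$, gives $\log N(G)=O((n^*+1)^4\log L)$. Hence $n\le n^*$ if $c$ is small enough. Now apply Lemma 2. ∎

**Corollary 1.** *Assume (E). For any family of permutation groups with $L\to\infty$,*

$$T(G,L^2)\le2^{(\log L)^{O(1)}}\iff N(G)\le2^{(\log L)^{O(1)}}.$$

*The same equivalence holds with the bound $2^{L^{o(1)}}$ on both sides.*

**Proof.** Theorem 2 and (E) give $\log N(G)=O\big((\log T(G,L^2)+\log L)^4\log L\big)$. The converse is Proposition 1. ∎

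### 3.2. Primitive Groups

**Theorem 3.** *Let $\eta\in(0,1)$ and $t\ge2$. If $L\ge d_0(\eta)$ and $G\le S_L$ is primitive and does not contain $\mathrm{Alt}(L)$, then*

$$T(G,L^t)\ge\tfrac12J_t\big(\lceil(1-\eta)L\rceil\big)-L^{O(t)}.$$

**Proof.** In Lemma 5, take $Z=Z_0$ and let the $U_i$ be the one-element subsets of $U_0$. The inclusion $gZ_I\supseteq Z$ forces $g=1$, so this is a frame. Apply Lemma 2. ∎

**Corollary 2.** *Assume (S). For every $\eta\in(0,1)$, there is $t$ such that, for all large $L$ and all primitive $G\le S_L$ not containing $\mathrm{Alt}(L)$,*

$$2^{(1-\eta)L}\le T(G,L^t)\le2^LL^{O(t)}.$$

**Proof.** Use (S) and Theorem 3 with $\eta/3$ in place of $\eta$, and then Proposition 1. ∎

The two excluded groups are easy. If $\mathrm{Sym}(A)\ge\mathrm{Alt}(L)$ and $L\ge3$, then $A$ is a union of complete layers. Let $\mathcal M$ be the set of their numbers of errors, and let $m_0=\min\mathcal M$. The arguments of Theorems 5 and 6 of [1] give

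$$Q(\varepsilon,A)=\begin{cases}\displaystyle\sum_{m\in\mathcal M,\ m\ge\varepsilon k}\binom km\Big/\sum_{m\in\mathcal M}\binom km,& m_0\le k,\\[3mm] [\,m_0\le L-\varepsilon l\,],& m_0>k.\end{cases}\tag{5}$$

In the first case, $A(X)$ consists of the algorithms of $A$ with no errors on $X$. In the second, it consists of the algorithms of layer $m_0$ that err on all of $\bar X$.

### 3.3. One Orbit of a Triply Transitive Group

The preceding reductions use many orbits of algorithms. One might still hope for a formula when the group is transitive on the algorithms and highly transitive on the objects.

By the classification of finite simple groups, every 4-transitive group of degree $L\ge25$ contains $\mathrm{Alt}(L)$ [14, Chapter 7]. Such symmetry therefore gives formula (5). We now show that triple transitivity is not enough.

Let $q>100$ be a prime. The group $G=\mathrm{PGL}_2(q)$ has order $q^3-q$ and is triply transitive on $\mathbb X=\mathbb F_q\cup\{\infty\}$. Put $M=(q-1)/2$ and $l=k=M+1$. Let $Z$ be the set of the $M$ nonzero squares. It is preserved by the subgroup

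$$K=\{x\mapsto sx,\ \ x\mapsto s/x:\ s\in Z\},$$

which has index $q(q+1)$ in $G$.

**Lemma 6.** *If $g\in G\setminus K$, then $|Z\cap gZ|<q/3$.*

**Proof.** If $g$ preserves $\{0,\infty\}$, it is $sx$ or $s/x$ with $s$ a nonsquare, and the intersection is empty.

Otherwise, write $g(x)=(\alpha x+\beta)/(\alpha'x+\beta')$ and put $f(x)=(\alpha x+\beta)(\alpha'x+\beta')$. This polynomial has degree 1 or 2 and has no repeated root. It is not a constant multiple of $x$, so $xf(x)$ is not a constant times a square.

Let $\chi$ be the quadratic character of $\mathbb F_q$. We have $\sum_x\chi(x)=0$ and $|\sum_x\chi(f(x))|\le1$. Weil's bound gives $|\sum_x\chi(xf(x))|\le2\sqrt q$ (see [15, Chapter 5]). Hence

$$|Z\cap gZ|\le\frac14\sum_{x\in\mathbb F_q}(1+\chi(x))(1+\chi(f(x)))\le\frac{q+1+2\sqrt q}4<\frac q3.\qquad∎$$

Fix a primitive root $\xi$ and identify the nonsquare $\xi^{2y+1}$ with $y\in\mathbb Z/M\mathbb Z$. Then $K$ acts on the nonsquares by all the maps $y\mapsto\pm y+h$.

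Let $P$ be a finite nonempty set of positive integers. Denote by $\kappa_j$ the number of classes, under integer translation, of the $j$-element sets contained in $P$ or in $-P$. These numbers do not depend on $q$.

**Lemma 7.** *Let $q\ge100\max P$, and regard $P$ as a set of nonsquares. For $A=Ga_{Z\cup P}$ and $\varepsilon=1-(|P|-1)/k$,*

$$\binom LlQ(\varepsilon,A)=q(q+1)M\sum_{j=1}^{|P|}\kappa_j\binom M{j-1}.\tag{6}$$

**Proof.** By Lemma 1(b), the left side counts the $l$-sets $X$ contained in some $g(Z\cup P)$. If both $g$ and $g'$ serve for one $X$, then

$$|gZ\cap g'Z|\ge l-2|P|>q/3,$$

so $gK=g'K$ by Lemma 6. The $q(q+1)$ cosets thus make disjoint and equal contributions.

Consider the coset $K$. The set $X$ consists of $j\ge1$ nonsquares lying in an image of $P$ and of $M+1-j$ arbitrary squares. The squares can be chosen in $\binom M{j-1}$ ways.

A nonempty subset of $P$ or $-P$ has diameter less than $M/2$. Modulo $M$, it therefore has a unique gap longer than $M/2$. So its residues determine its integer translation class, and it has exactly $M$ different shifts. The nonsquares can thus be chosen in $M\kappa_j$ ways. ∎

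**Theorem 4.** *The following problem is #P-complete under polynomial-time Turing reductions. Given a prime $q$, a threshold $\varepsilon$, and the full matrix of errors of one orbit $A$ of $\mathrm{PGL}_2(q)$ on $L=q+1$ objects, find $\binom LlQ(\varepsilon,A)$ for $l=k=L/2$.*

**Proof.** The problem is in #P, since the matrix lets us test any decomposition for overtraining in polynomial time.

We reduce from counting the independent sets of a graph, which is monotone #2-SAT and is #P-complete [16]. Let $\Gamma$ have $v$ vertices and edges $e_1,\dots,e_r$, where $r\ge1$. Add $r+4$ isolated vertices and number all vertices from 1 to $n=v+r+4$. Let $I_h$ be the number of independent $h$-sets in the enlarged graph.

*The set $P$.* Put $s_i=i+3ni^2$ for $1\le i\le n$. The sum $s_i+s_{i'}$ determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair $\{i,i'\}$. Consequently, a nonzero difference $s_i-s_{i'}$ determines the ordered pair $(i,i')$. Put $W=2s_n+1$ and

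$$P=\{Ws_i+s_u:\ 1\le i\le r,\ \ 1\le u\le n,\ \ u\notin e_i\}.$$

We call $i$ the *row* of such an element and $u$ its *vertex*. A sum or difference of two elements has the form $W(s_i\pm s_{i'})+(s_u\pm s_{u'})$ and determines both brackets.

*Recovering $\kappa_j$.* We have $\max P=O(n^6)$, so the first $|P|$ primes above $100\max P$ are polynomially bounded in $n$. For each of them, list the orbit from Lemma 7 and query its overtraining probability. The sum in (6) is a polynomial in $M$ of degree less than $|P|$. Interpolation gives all its coefficients $\kappa_j$. For $j>|P|$, we have $\kappa_j=0$.

*Meaning of $\kappa_j$.* Let $r+4\le j\le n$. At most four ordered pairs of elements of $P$ have a given sum. Since $j\ge5$, no $j$-subset of $P$ is a translate of a subset of $-P$. Thus $\kappa_j$ is twice the number of translation classes of $j$-subsets of $P$.

Suppose that $Y$ and $Y+h$ are $j$-subsets of $P$ with $h\ne0$. Then $h$ has at least $j$ representations as a difference. If both its brackets are nonzero, it has only one. If the first bracket is zero, it has at most $r<j$. So the second bracket is zero, and the first determines a pair of rows. Thus each of $Y$ and $Y+h$ lies in one row, and they have the same set of vertices. Conversely, subsets of two rows with the same vertices are translates of each other.

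It follows that each of the $\binom{|P|}j-r\binom{n-2}j$ subsets meeting several rows is alone in its class. The remaining classes correspond to the $j$-sets of vertices disjoint from some edge. These are the $j$-sets whose complement is not independent. Therefore

$$\frac{\kappa_j}2=\binom{|P|}j-r\binom{n-2}j+\binom nj-I_{n-j}.$$

This yields $I_0,\dots,I_v$. Finally, $\sum_hI_hz^h$ equals $(1+z)^{r+4}$ times the independence polynomial of $\Gamma$, which has degree at most $v$. Division modulo $z^{v+1}$ recovers that polynomial, and its value at $z=1$ is the required count. ∎

## 4. CONCLUSIONS

Under hypothesis (E), a group by itself guarantees formulas of quasipolynomial size exactly when its orbits of subsamples are few enough to enumerate. Among primitive groups, the alternating and symmetric ones give the closed formula (5), while under (S) all the others leave the exponent of exhaustive search unchanged. For single orbits, unless $\mathrm{FP}=\#\mathrm P$, four is the least degree of transitivity that guarantees a polynomial algorithm. For groups with many orbits of subsamples, efficient formulas must therefore use further structure of the set of algorithms, as the formula for bundles of chains in [1] does.

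The lower bounds concern exact values, with $\varepsilon$ chosen by the reduction. In Theorems 2 and 3, the reduction also chooses $l$. In Theorem 4, the threshold is close to one and the probability is exponentially small. None of the results obstructs additive approximation by the Monte Carlo method.

We do not claim that the exponent $1/4$ in Theorem 2 is optimal. It remains open whether (E) implies a lower bound of the form $N(G)^{\Omega(1)}/L^{O(1)}$ for all groups. Such a bound would extend Corollary 1 to polynomial size.
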